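\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\FID}{\mathrm{d}_{\mathrm{FID}}}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm{F}}}

\title{A Short Proof of Sample-Optimal FID Estimation\\ via Log-Determinants}
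\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Tian, and Zhu \cite{CLTZ26} proved that $\Theta(d/\eps^2)$ samples are necessary and sufficient to estimate, to error $\eps$, the Fr\'echet Inception Distance (FID) between a known and an unknown $d$-dimensional Gaussian of bounded scale. Their estimator, Relative Taylor Debiasing (RTD), runs in time $O(d^{\omega+\gamma}/\eps^{2+\gamma})$ for any $\gamma>0$. We give a short proof of this theorem by writing the trace of a matrix square root as an integral of log-determinants.
\begin{enumerate}
\item The integral yields a closed-form estimator that is \emph{exactly unbiased}, uses $O(d/\eps^2)$ samples, and runs in time $O(d^\omega/\eps^2)$. It needs no pilot estimate, Taylor expansion, or tuning parameter.
\item The same integral gives a short, separate proof of the guarantee for RTD itself.
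\end{enumerate}
\end{abstract}

\section{Introduction}

Generative image models are commonly compared using the \emph{Fr\'echet Inception Distance} \cite{HRU17}. For Gaussians $P=\calN(\mu,A)$ and $Q=\calN(\nu,B)$ on $\R^d$, it is
\begin{equation}\label{eq:fid}
\FID(P,Q):=\|\mu-\nu\|_2^2+\Tr A+\Tr B-2\Tr\Sigma^{1/2},\qquad \Sigma:=A^{1/2}BA^{1/2}.
\end{equation}
Typically $P$ is known, while $Q$ is available only through $n$ samples. The last term of \eqref{eq:fid} is the hard one to estimate: substituting the sample covariance for $B$ can cause a bias of order $d^2/n$.

The main theorem of \cite{CLTZ26} (Theorem~3 there) shows that $O(d/\eps^2)$ samples nevertheless suffice for error $\eps$, matching a lower bound. Its proof expands \eqref{eq:fid} to logarithmic order around a pilot covariance and estimates each term by a multilinear form. It then bounds the Frobenius norms of all partial contractions of these forms, through a Gaussian moment expansion over pairs of permutations. A recursion and a polarization step make the estimator efficient. This leads us to ask the following.
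\begin{center}
\emph{Is there a direct reason that the FID can be estimated from $O(d/\eps^2)$ samples?}
\end{center}

\subsection{Our results}

We show that the bias can be removed exactly, in one step. Let $X\in\R^{d\times m}$ have i.i.d.\ $\calN(0,\Sigma)$ columns, with $m\ge d+2$. Draw an independent standard Gaussian matrix $Z\in\R^{d\times m}$, and let $\lambda_1,\dots,\lambda_{2d}\in\mathbb C$ be the roots of the polynomial $s\mapsto\det\big((X+sZ)(X+sZ)^\top\big)$. We prove that
\[
T:=\frac12\sum_{j=1}^{2d}|\Imag\lambda_j|\qquad\text{satisfies}\qquad \E T=\Tr\Sigma^{1/2},\qquad \Var T\le\frac{3\Tr\Sigma}{m-d-1}.
\]
The paper has two main results.
\begin{enumerate}
\item Using $T$, we recover the sample complexity and runtime of \cite[Theorem~3]{CLTZ26} under the same hypotheses, singular covariances included (Theorem~\ref{thm:main}). The estimator also has zero bias, explicit constants, and no $\gamma$ in its runtime; see Table~\ref{tab:comparison}. The proof consists of one scalar integral (Lemma~\ref{lem:integral}) and Section~\ref{sec:logdet}.
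\item As worded, \cite[Theorem~3]{CLTZ26} concerns the particular estimator RTD. We reprove that statement too (Theorem~\ref{thm:rtd}), replacing the permutation expansion and the contraction estimates by one gradient bound. Neither of our theorems depends on the other.
\end{enumerate}
Our proofs use textbook facts, and no result of \cite{CLTZ26}.

\begin{table}[ht]
\centering\small
\caption{FID estimators under Assumption~\ref{assum:scale}, for $n\gtrsim d$, with constants omitted. All rows but the third are from \cite{CLTZ26}.}
\label{tab:comparison}
\begin{tabular}{@{}lcc@{}}
\toprule
Method & Error & Runtime\\
\midrule
Plug-in & $\sqrt{d/n}+d^2/n$ & $nd^{\omega-1}$\\
RTD & $\sqrt{d/n}$ & $n^{1+\gamma}d^{\omega-1}$\\
Log-determinant estimator (Theorem~\ref{thm:main}) & $\sqrt{d/n}$, unbiased & $nd^{\omega-1}$\\
\midrule
Lower bound & $\sqrt{d/n}$ & \\
\bottomrule
\end{tabular}
\end{table}

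\subsection{Our techniques}

\textbf{Reducing to log-determinants.} Let $\ell(M):=\log\det(MM^\top)$. Determinants multiply, so $\ell(S^{1/2}G)=\log\det S+\ell(G)$ for $S\succ0$. On Gaussian data with covariance $S$, the error of the empirical log-determinant therefore has a law that does not depend on $S$. The square root has no such property, but it is an integral of functions that do:
\[
\Tr\Sigma^{1/2}=\frac1\pi\int_0^\infty\log\det\big(I+\Sigma/s^2\big)\,ds .
\]
We can simulate data with covariance $I+\Sigma/s^2$, namely $Z+X/s$. Hence $\ell(Z+X/s)-\ell(Z)$ is an unbiased estimate of the integrand for every $s$. We average it over $\pm X$, which cancels a non-integrable $1/s$ tail, and then integrate. The result is $T$.

\textbf{Bounding the variance.} The error of $T$ is an integral of second differences of $\ell$ along rotations of a Gaussian matrix. The contributions of distinct Hermite polynomials to this integral are orthogonal, and each is bounded by a trigonometric identity. This reduces the variance to the second moment of $\nabla\ell$, which is the mean of an inverse Wishart matrix.

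\textbf{Revisiting RTD.} Expanding the logarithm in the same integral bounds the gradient of each Taylor term, even at complex arguments. The variance of RTD's estimate of that term is dominated, coefficient by coefficient, by the mean squared gradient at a complex Gaussian point.

\subsection{Related work}

\textbf{FID estimation.} The closest work is \cite{CLTZ26}. The problem formulation, the optimal rate, RTD and its implementation, and the lower bound are all due to them, and we know of no other proof of their upper bound. Earlier, \cite{CF20} reduced the bias by extrapolating in $1/n$, and \cite{TC19} gave an eigenvalue-based estimator with asymptotic guarantees when $d$ and $n$ are proportional. By \cite[Appendix~D.3]{BSAG18}, no FID estimator is unbiased on a class that contains two-component Gaussian mixtures. That paper notes that its argument leaves the Gaussian case undecided. Theorem~\ref{thm:main} settles this case for known $P$ and $n\ge d+3$. We make no claim about non-Gaussian embeddings.

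\textbf{Functional estimation.} For bias reduction for general smooth functionals, see \cite{Kol24,CK26} and their references. That the log-determinant has a parameter-free error law is classical, and it underlies the entropy estimator of \cite{CLZ15}. Adding artificial noise at a range of levels is the idea behind simulation-extrapolation \cite{CS94}, and averaging over a sign is the antithetic method of \cite{HM56}.

\textbf{Analytic tools.} Lemma~\ref{lem:integral} is classical: it is a form of Jensen's formula, and of Coulson's integral for graph energy \cite{Cou40}. Integrating a Gaussian rotation against a singular kernel, as in Lemma~\ref{lem:rotation}, is the device in Pisier's proof of Meyer's inequality \cite{Pis88}. We need only an elementary $L^2$ estimate. Lemma~\ref{lem:compare} rests on the standard isometry between symmetric tensors and polynomials in complex Gaussians \cite{Jan97}.

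\section{Preliminaries}

\subsection{Notation}

We write $[k]:=\{1,\dots,k\}$, and $\op{\cdot}$ and $\fro{\cdot}$ for the operator and Frobenius norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ suppress constants. As in \cite{CLTZ26}, runtimes count operations on real numbers, and a product, inverse, or eigendecomposition of $O(d)\times O(d)$ matrices is charged $O(d^\omega)$, where $\omega$ is the matrix multiplication exponent. A standard Gaussian draw costs $O(1)$.

\subsection{Problem definition}

We adopt the setting of \cite{CLTZ26} unchanged.

\begin{model}\label{model}
The parameters of $P=\calN(\mu,A)$ are known. Those of $Q=\calN(\nu,B)$ are not, and we receive independent draws $x_1,\dots,x_n\sim Q$. The $d\times d$ matrices $A,B\succeq0$ may be singular.
\end{model}

\begin{assumption}\label{assum:scale}
$A\preceq I$, $B\preceq I$, and $\|\mu-\nu\|_2\le1$.
\end{assumption}

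\begin{problem}\label{prob}
Given $\eps\in(0,1)$, under Model~\ref{model} and Assumption~\ref{assum:scale}, output a number that is within $\eps$ of $\FID(P,Q)$ with probability at least $\frac23$.
\end{problem}

For completeness, Appendix~\ref{app:lb} recalls the proof of the matching lower bound.

\begin{proposition}[\cite{CLTZ26}]\label{prop:lb}
If $\eps<\frac18$ and $n<\frac{d}{128\eps^2}$, then no estimator solves Problem~\ref{prob}.
\end{proposition}

\subsection{Wishart matrices and Hermite polynomials}

\begin{fact}[Section 3.2, \cite{Mui82}]\label{fact:wishart}
Let $Z\in\R^{d\times m}$ be standard Gaussian, $m\ge d+2$, and $W:=ZZ^\top$. Then $\E W^{-1}=I/(m-d-1)$. Also, $\det W$ is distributed as a product of independent $\chi^2_m,\dots,\chi^2_{m-d+1}$ variables, so $\log\det W$ is square-integrable.
\end{fact}

Let $\{h_\alpha\}_{\alpha\in\mathbb Z_{\ge0}^N}$ be the orthonormal Hermite basis of $L^2$ for the standard Gaussian measure on $\R^N$.

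\begin{fact}[Chapter 11, \cite{OD14}]\label{fact:hermite}
Let $g,g'\sim\calN(0,I_N)$.
\begin{enumerate}
\item[(i)] If the pairs $(g_i,g_i')$ are independent, and each is jointly Gaussian with correlation $r_i$, then $\E[h_\alpha(g)h_\beta(g')]$ equals $\prod_i r_i^{\alpha_i}$ for $\alpha=\beta$, and $0$ otherwise.
\item[(ii)] If $f=\sum_\alpha c_\alpha h_\alpha$ is smooth and Lipschitz, then $\E[(\partial_if(g))^2]=\sum_\alpha\alpha_ic_\alpha^2$.
\end{enumerate}
\end{fact}

\subsection{A logarithmic integral}

\begin{lemma}\label{lem:integral}
For $\lambda\in\mathbb C$, we have $\int_0^\infty\log|1-\lambda^2/s^2|\,ds=\pi|\Imag\lambda|$, with absolute convergence. In particular, for every matrix $S\succeq0$,
\begin{equation}\label{eq:sqrt}
\Tr S^{1/2}=\frac1\pi\int_0^\infty\log\det\big(I+S/s^2\big)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The integrand has only logarithmic singularities and is $O(s^{-2})$ at infinity. For $\lambda=a+\mathrm ib$ it equals
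\[
\tfrac12\log\big((s-a)^2+b^2\big)+\tfrac12\log\big((s+a)^2+b^2\big)-2\log s,
\]
an increasing function of $|b|$. The integral $\phi(a,b)$ is thus even in $b$, and continuous in $b$ by dominated convergence. For $b>0$ we have $\partial_b\phi=\int_\R\frac{b}{(s-a)^2+b^2}\,ds=\pi$. Finally, $\phi(a,0)=|a|\phi(1,0)=0$, because the antiderivative $(s+1)\log(s+1)+(s-1)\log|s-1|-2s\log s$ tends to zero at both $0$ and $\infty$. To get \eqref{eq:sqrt}, take $\lambda=\mathrm i\sigma$ and sum over the eigenvalues $\sigma$ of $S^{1/2}$.
\end{proof}

\section{Unbiased Estimation via Log-Determinants}\label{sec:logdet}

Section~\ref{ssec:closed} defines our estimator of $\Tr\Sigma^{1/2}$ and puts it in closed form. Section~\ref{ssec:variance} computes its mean and bounds its variance, and Section~\ref{ssec:fid} applies it to Problem~\ref{prob}.

\subsection{The estimator}\label{ssec:closed}

Let $\Sigma\succeq0$ and $m\ge d+2$. Let $X\in\R^{d\times m}$ have i.i.d.\ $\calN(0,\Sigma)$ columns, and let $Z\in\R^{d\times m}$ be an independent standard Gaussian matrix. With $\ell(M):=\log\det(MM^\top)$, define
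\begin{equation}\label{eq:T}
T:=\frac1{2\pi}\int_0^\infty\big[\ell(Z+X/s)+\ell(Z-X/s)-2\ell(Z)\big]\,ds .
\end{equation}

\begin{lemma}\label{lem:closed}
Almost surely, \eqref{eq:T} converges absolutely and $T=\frac12\sum_{j\in[2d]}|\Imag\lambda_j|$, where the $\lambda_j$ are the eigenvalues, with algebraic multiplicity, of the companion matrix
\begin{equation}\label{eq:K}
K:=\begin{pmatrix}0&I\\-W^{-1}XX^\top&-W^{-1}(XZ^\top+ZX^\top)\end{pmatrix},\qquad W:=ZZ^\top.
\end{equation}
\end{lemma}

\begin{proof}
For real $s\ne0$, taking a Schur complement gives
\[
\prod_{j}(s-\lambda_j)=\det(sI-K)=\frac{\det\big((sZ+X)(sZ+X)^\top\big)}{\det W}.
\]
Dividing by $s^{2d}$ shows that $\ell(Z+X/s)-\ell(Z)=\sum_j\log|1-\lambda_j/s|$. The integrand of \eqref{eq:T} is therefore $\sum_j\log|1-\lambda_j^2/s^2|$, and Lemma~\ref{lem:integral} applies.
\end{proof}

\subsection{Bias and variance}\label{ssec:variance}

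\begin{proposition}\label{prop:T}
We have $\E T=\Tr\Sigma^{1/2}$ and $\Var T\le\dfrac{3\Tr\Sigma}{m-d-1}$.
\end{proposition}

The proof uses one inequality about Gaussian rotations. Fix $\sigma_1,\dots,\sigma_N\ge0$ and independent $z,y\sim\calN(0,I_N)$. For $s>0$, put $\theta_i:=\arctan(\sigma_i/s)$, and let $g_s^\pm$ be the vectors with coordinates $z_i\cos\theta_i\pm y_i\sin\theta_i$. For $0<R<\infty$, define
\[
\delta_sf:=f(g_s^+)+f(g_s^-)-2f(z),\qquad J_Rf:=\int_0^R\delta_sf\,ds .
\]
Each $g_s^\pm$ is standard Gaussian. So for every $f\in L^2$,
\begin{equation}\label{eq:trivial}
\E[J_Rf]=0,\qquad\|J_Rf\|_{L^2}\le4R\,\|f\|_{L^2}.
\end{equation}
One derivative of $f$ buys a bound that is uniform in $R$.

\begin{lemma}\label{lem:rotation}
If $f$ is smooth and Lipschitz, then $\E[(J_Rf)^2]\le28\sum_{i\in[N]}\sigma_i^2\,\E[(\partial_if(z))^2]$.
\end{lemma}

\begin{proof}
Fact~\ref{fact:hermite}(i) applies to any two of the vectors $z$ and $\{g_s^\pm\}_{s>0}$, so the variables $J_Rh_\alpha$ are mutually orthogonal. Since $J_R$ is bounded, Fact~\ref{fact:hermite}(ii) reduces the claim to
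\[
\E[(J_Rh_\alpha)^2]\le28w,\qquad\text{where } w:=\sum_i\alpha_i\sigma_i^2 .
\]
Fix $s$, and let $U$ be the sum of $\alpha_i$ copies of each $\theta_i$, all with independent uniform signs. Then $\E\cos(tU)=\prod_i\cos^{\alpha_i}(t\theta_i)$. Also $\E U^4\le3(\E U^2)^2\le3w^2/s^4$, because $\theta_i\le\sigma_i/s$. In coordinate $i$, the correlation of $z$ with $g_s^\pm$ is $\cos\theta_i$, and that of $g_s^+$ with $g_s^-$ is $\cos2\theta_i$. Fact~\ref{fact:hermite}(i) therefore gives
\[
\E[(\delta_sh_\alpha)^2]=\E[6-8\cos U+2\cos2U]=4\,\E[(1-\cos U)^2]\le\min\{16,\E U^4\}.
\]
By the triangle inequality in $L^2$,
\[
\|J_Rh_\alpha\|_{L^2}\le\int_0^\infty\min\Big\{4,\frac{\sqrt3\,w}{s^2}\Big\}\,ds=\big(16\sqrt3\,w\big)^{1/2}\le\sqrt{28w}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
Multiplying $X$ and $Z$ on the left by the same orthogonal matrix does not change $T$. So we may assume that $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ and $X=\Sigma^{1/2}Y$, with $Y$ standard Gaussian. Apply the construction above to $(z,y)=(Z,Y)$, giving weight $\sigma_i$ to every entry of row $i$. Since $\tan\theta_i=\sigma_i/s$,
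\[
Z\pm X/s=(I+\Sigma/s^2)^{1/2}g_s^\pm,\qquad\text{so}\qquad \ell(Z\pm X/s)=\log\det(I+\Sigma/s^2)+\ell(g_s^\pm).
\]
Substituting into \eqref{eq:T} and using \eqref{eq:sqrt}, we get, almost surely,
\begin{equation}\label{eq:error}
T-\Tr\Sigma^{1/2}=\frac1{2\pi}\lim_{R\to\infty}J_R\ell .
\end{equation}
For $\eta\in(0,1]$, the function $\ell_\eta(Z):=\log\det(W+\eta I)$ is smooth, with bounded gradient $2(W+\eta I)^{-1}Z$. By Lemma~\ref{lem:rotation} and Fact~\ref{fact:wishart},
\[
\E[(J_R\ell_\eta)^2]\le112\,\E\fro{\Sigma^{1/2}(W+\eta I)^{-1}Z}^2\le112\,\E\Tr(\Sigma W^{-1})=\frac{112\Tr\Sigma}{m-d-1}.
\]
As $\eta\to0$ we have $\ell_\eta\to\ell$ in $L^2$, because $\ell\le\ell_\eta\le\ell_1$ and $\ell,\ell_1\in L^2$. By \eqref{eq:trivial}, the variables $J_R\ell$ obey the same bound and have mean zero. Being bounded in $L^2$, they are uniformly integrable, so their limit in \eqref{eq:error} has mean zero as well. Fatou's lemma and $112/(2\pi)^2<3$ give the variance bound.
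\end{proof}

\begin{remark}
For $d=1$, the estimator is $T=\|X_\perp\|_2/\|Z\|_2$, where $X_\perp$ is the component of $X$ orthogonal to $Z$. This is $\sigma_1$ times a ratio of independent $\chi_{m-1}$ and $\chi_m$ variables. One checks directly that its mean is $\sigma_1$ and its variance is $\sigma_1^2/(m-2)$.
\end{remark}

\subsection{Estimating the FID}\label{ssec:fid}

Under Model~\ref{model}, the \emph{log-determinant estimator} is computed as follows, with $m:=n-1$.
\begin{enumerate}
\item Form $X\in\R^{d\times m}$, whose $j$th column is $A^{1/2}(x_1+\dots+x_j-jx_{j+1})/\sqrt{j(j+1)}$.
\item Draw a standard Gaussian $Z\in\R^{d\times m}$, and find the eigenvalues $\lambda_1,\dots,\lambda_{2d}$ of $K$ in \eqref{eq:K}.
\item Output
\[
\widehat D:=\frac1n\sum_{i\in[n]}\|x_i-\mu\|_2^2+\Tr A-\sum_{j\in[2d]}|\Imag\lambda_j| .
\]
\end{enumerate}

\begin{theorem}\label{thm:main}
Under Model~\ref{model} with $n\ge d+3$, we have $\E\widehat D=\FID(P,Q)$, and $\widehat D$ can be computed in time $O(nd^{\omega-1})$. If Assumption~\ref{assum:scale} also holds, then
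\[
\Var\widehat D\le\frac{36d}{n-d-2}.
\]
Consequently, $\widehat D$ solves Problem~\ref{prob} whenever $n\ge111d/\eps^2$, and for $n=\Theta(d/\eps^2)$ it takes time $O(d^\omega/\eps^2)$.
\end{theorem}

\begin{proof}
The coefficient vectors in Step~1 (the Helmert contrasts) are orthonormal, and each sums to zero. So the columns of $X$ are i.i.d.\ $\calN(0,\Sigma)$, with $\Sigma=A^{1/2}BA^{1/2}$. By Lemma~\ref{lem:closed}, $\widehat D=V+\Tr A-2T$, where $V:=\frac1n\sum_i\|x_i-\mu\|_2^2$ satisfies
\[
\E V=\|\nu-\mu\|_2^2+\Tr B,\qquad \Var V=\frac{4(\nu-\mu)^\top B(\nu-\mu)+2\Tr B^2}{n}.
\]
Unbiasedness now follows from Proposition~\ref{prop:T} and \eqref{eq:fid}. Under Assumption~\ref{assum:scale}, $\Var V\le6d/n$ and $\Tr\Sigma\le d$, so
\[
\Var\widehat D\le2\Var V+8\Var T\le\frac{36d}{n-d-2}.
\]
If $n\ge111d/\eps^2$, this is at most $\eps^2/3$, and Chebyshev's inequality applies.

For the runtime, the contrasts take $O(nd)$ time using running sums. Forming $X$, $XX^\top$, $XZ^\top$, and $W$ takes one matrix square root and $O(n/d)$ products of $d\times d$ matrices. Forming $K$ and finding its eigenvalues takes $O(d^\omega)$ time.
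\end{proof}

\begin{remark}
Unlike RTD, this estimator is randomized, and it solves a nonsymmetric eigenproblem. It needs only the eigenvalues, to accuracy $O(\eps/d)$. These can be found from the characteristic polynomial \cite{Kel85} by root-finding \cite{Pan02}, in $d^\omega$ arithmetic operations up to logarithmic factors. The next section uses neither randomization nor nonsymmetric eigenvalues.
\end{remark}

\section{Relative Taylor Debiasing Revisited}\label{sec:rtd}

We now prove the guarantee of \cite{CLTZ26} for their own estimator, using nothing from Section~\ref{sec:logdet}. Section~\ref{ssec:rtd-def} recalls RTD, and Section~\ref{ssec:rtd-proof} analyzes it. Fix a constant $\rho\in(0,\frac14]$. We need two standard estimates.

\begin{fact}[Chapter 4, \cite{Ver18}]\label{fact:norms}
(i) With probability at least $0.99$, the empirical covariance $\widetilde B$ of $n_0=O_\rho(d)$ samples from $Q$ satisfies $(1-\rho)\widetilde B\preceq B\preceq(1+\rho)\widetilde B$.
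(ii) A standard Gaussian element $G$ of the space of symmetric $d\times d$ matrices satisfies $(\E\op{G}^p)^{1/p}\lesssim\sqrt{d+p}$ for all $p\ge1$.
\end{fact}

\subsection{The RTD estimator}\label{ssec:rtd-def}

RTD spends $n_0$ samples on $\widetilde B$. We condition on $\widetilde B$ and assume the event in Fact~\ref{fact:norms}(i). Then $B$ and $\widetilde B$ have the same range, and we regard all matrices below, other than $A$, as acting on that range. Define
\begin{gather*}
E:=\widetilde B^{-1/2}B\widetilde B^{-1/2}-I,\qquad C:=(\widetilde B^{1/2}A\widetilde B^{1/2})^{1/2},\\
F(H):=\Tr A+\Tr\big(\widetilde B(I+H)\big)-2\Tr\big((C(I+H)C)^{1/2}\big).
\end{gather*}
We have $\op{E}\le\rho$ and, under Assumption~\ref{assum:scale}, $\op{\widetilde B},\op{C}\le2$. Both $\Sigma$ and $C(I+E)C$ have the same nonzero eigenvalues as $(I+E)C^2$, so $\FID(P,Q)=\|\mu-\nu\|_2^2+F(E)$. Let $Q_k$ be the degree-$k$ term in the Taylor series of $F$ at $0$, and let $\calQ_k$ be its symmetric $k$-linear form.

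Let $\widehat\nu$ be the mean of the other $n-n_0$ samples. Multiplying the differences of disjoint pairs of them by $(2\widetilde B)^{-1/2}$ gives $m:=\lfloor(n-n_0)/2\rfloor$ independent vectors $w_a\sim\calN(0,I+E)$. For each $k\in[L]$, RTD splits $[m]$ into $k$ groups of size $\asymp m/k$, and lets $Y_{k,i}$ be the average of $w_aw_a^\top-I$ over group $i$. Its output is
\begin{equation}\label{eq:rtd}
\|\mu-\widehat\nu\|_2^2+F(0)+\sum_{k\in[L]}\widehat Q_k,\qquad\widehat Q_k:=\calQ_k[Y_{k,1},\dots,Y_{k,k}].
\end{equation}

\subsection{Analysis via a gradient bound}\label{ssec:rtd-proof}

\begin{lemma}\label{lem:gradient}
We have $F(E)=F(0)+\sum_{k\ge1}Q_k(E)$. For all $k\ge1$ and all complex symmetric $H$,
\[
|Q_k(H)|\le4d\op{H}^k,\qquad\fro{\nabla Q_k(H)}\le4\sqrt d\,\op{H}^{k-1}.
\]
\end{lemma}

\begin{proof}
Let $D_s:=C^2(s^2I+C^2)^{-1}$, so that $\op{D_s}\le1$ and $\frac2\pi\int_0^\infty\op{D_s}\,ds=\op{C}\le2$. For real symmetric $H$ with $\op{H}<1$, applying \eqref{eq:sqrt} to $C(I+H)C$ and to $C^2$ gives
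\[
F(H)-F(0)=\Tr(\widetilde BH)-\frac2\pi\int_0^\infty\log\det(I+D_sH)\,ds .
\]
The bounds on $D_s$ let us expand the logarithm and integrate term by term. This gives
\begin{align*}
Q_k(H)&=\mathbf 1_{k=1}\Tr(\widetilde BH)+\frac{2(-1)^k}{\pi k}\int_0^\infty\Tr\big((D_sH)^k\big)\,ds,\\
\nabla Q_k(H)&=\mathbf 1_{k=1}\widetilde B+\frac{2(-1)^k}{\pi}\int_0^\infty(D_sH)^{k-1}D_s\,ds .
\end{align*}
These polynomial identities extend to complex $H$. Now use $|\Tr M|\le d\op{M}$ and $\fro{M}\le\sqrt d\op{M}$.
\end{proof}

The next lemma turns the gradient bound into a variance bound. A \emph{standard complex Gaussian} is $g=(g'+\mathrm ig'')/\sqrt2$, for independent real standard Gaussians $g',g''$.

\begin{lemma}\label{lem:compare}
Let $\calQ$ be a symmetric $k$-linear form on $\R^N$, and let $q(x):=\calQ[x,\dots,x]$. Let $u_1,\dots,u_k$ be independent, each with mean $u$ and covariance at most $vI$. For a standard complex Gaussian $g\in\mathbb C^N$ and $\tau:=\sqrt{3v/k}$,
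\[
\Var\calQ[u_1,\dots,u_k]\le\tau^2\,\E\|\nabla q(u+\tau g)\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\calM_j$ be the order-$j$ tensor obtained by fixing $k-j$ arguments of $\calQ$ to $u$. Write $u_i=u+\xi_i$ and expand. The terms $\langle\calM_{|S|},\bigotimes_{i\in S}\xi_i\rangle$, for nonempty $S\subseteq[k]$, are centered and mutually orthogonal. By independence, $\bigotimes_{i\in S}\xi_i$ has covariance at most $v^{|S|}I$. Hence
\begin{equation}\label{eq:left}
\Var\calQ[u_1,\dots,u_k]\le\sum_{j\in[k]}\binom kjv^j\fro{\calM_j}^2 .
\end{equation}
The monomials $g^\alpha$ are orthogonal, with $\E|g^\alpha|^2=\alpha!$. So homogeneous polynomials in $g$ of different degrees are orthogonal, and $\E|\calM[g,\dots,g]|^2=r!\fro{\calM}^2$ for every symmetric tensor $\calM$ of order $r$. Applying this to each coordinate of
$\nabla q(u+\tau g)=\sum_{j\in[k]}j\binom kj\tau^{j-1}\calM_j[\cdot,g,\dots,g]$ gives
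\begin{equation}\label{eq:right}
\tau^2\,\E\|\nabla q(u+\tau g)\|_2^2=\sum_{j\in[k]}j\cdot j!\binom kj^2\tau^{2j}\fro{\calM_j}^2 .
\end{equation}
Since $j!\binom kj\ge(j/3)^j(k/j)^j=(k/3)^j$, each term of \eqref{eq:right} is at least the matching term of \eqref{eq:left}.
\end{proof}

\begin{theorem}[Theorem 3, \cite{CLTZ26}]\label{thm:rtd}
Fix $\rho\in(0,\frac14]$ and an integer $c\ge2$, and let $L:=\lceil\frac{\log(d/\eps)}{\log(1/\rho)}\rceil+c$. Then \eqref{eq:rtd} solves Problem~\ref{prob} for $n\gtrsim d/\eps^2$. For $n=\Theta(d/\eps^2)$ it takes time $O(d^{\omega+\gamma}/\eps^{2+\gamma})$, where $\gamma:=\frac{\log4}{\log(1/\rho)}$ tends to $0$ with $\rho$. The implied constants depend only on $\rho$ and $c$.
\end{theorem}

\begin{proof}
By independence of the groups, $\E\widehat Q_k=Q_k(E)$. By Lemma~\ref{lem:gradient}, the omitted terms total at most $\sum_{k>L}4d\rho^k\le\eps/12$ in absolute value.

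For symmetric $M$ we have $\Var(w_a^\top Mw_a)=2\Tr\big((M(I+E))^2\big)\le4\fro{M}^2$. So Lemma~\ref{lem:compare} applies to $\widehat Q_k$, on the space of symmetric matrices, with $v\asymp k/m$ and $\tau^2\asymp1/m$. Together with Lemma~\ref{lem:gradient}, it gives
\[
\Var\widehat Q_k\le16d\tau^2\,\E\big[(\rho+\tau\op{G})^{2k-2}\big]\lesssim4^{-k}\,\frac dm ,
\]
where $G$ is a standard complex Gaussian symmetric matrix. The last step uses Fact~\ref{fact:norms}(ii): since $m\gtrsim d/\eps^2\gtrsim d+L$ with a large constant, $\tau\op{G}$ has $L^{2L}$ norm at most $\frac14$. Summing standard deviations yields $\Var\sum_k\widehat Q_k\lesssim d/m$. The term $\|\mu-\widehat\nu\|_2^2$ has bias at most $d/m$ and variance at most $4/m+2d/m^2$. For $n\gtrsim d/\eps^2$, the conditional root mean squared error of \eqref{eq:rtd} is thus at most $\eps/2$, and the failure probability is at most $\frac14+0.01<\frac13$.

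For the runtime we follow \cite{CLTZ26}. On the range of $C$, write $(C(I+tH)C)^{1/2}=C+\sum_{r\ge1}t^rS_r$ for small $t$, so that $Q_k(H)=\mathbf 1_{k=1}\Tr(\widetilde BH)-2\Tr S_k$. Squaring gives the recursion of \cite{DN18}:
\[
CS_1+S_1C=CHC,\qquad CS_r+S_rC=-\sum_{a\in[r-1]}S_aS_{r-a}\quad(r\ge2).
\]
These equations are solved entrywise in an eigenbasis of $C$, so evaluating $Q_k$ costs $O(k^2d^\omega)$. Polarization gives $\widehat Q_k=\frac1{k!}\sum_{J\subseteq[k]}(-1)^{k-|J|}Q_k(\sum_{i\in J}Y_{k,i})$, and all the group averages cost $O(L^2nd^{\omega-1})$. The total is $O(2^LL^2nd^{\omega-1})$, and $2^LL^2\lesssim4^L\lesssim(d/\eps)^\gamma$.
\end{proof}

\appendix
\section{The Matching Lower Bound}\label{app:lb}

This is the two-point argument of \cite{CLTZ26}, with $A=0$ chosen to shorten the calculation.

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Take $\mu=0$, $A=0$, and $t:=8\eps/d<1$. Let $Q_0:=\calN(0,\frac12I)$ and $Q_1:=\calN(0,\frac{1+t}2I)$. Both instances satisfy Assumption~\ref{assum:scale}, and their FIDs differ by $dt/2=4\eps$. A solution to Problem~\ref{prob}, randomized or not, thus identifies the instance with probability at least $\frac23$. This forces $\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n})\ge\frac13$. However,
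\[
\mathrm{KL}(Q_1\|Q_0)=\frac d2\big(t-\log(1+t)\big)\le\frac{dt^2}4=\frac{16\eps^2}d,
\]
so Pinsker's inequality bounds the same distance by $\sqrt{8n\eps^2/d}<\frac14$.
\end{proof}

\end{document}
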